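\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\QP}{\mathrm{QP}}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Stiefel optimization is NP-hard one equation past convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear optimization over the Stiefel manifold of $k$-frames in $\R^n$, subject to $m$ linear equations, is NP-hard in general but is a semidefinite program when $m\le n-k$. We show that it is strongly NP-hard, and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$, already for $m=n-k+1$. The same threshold governs unconstrained maximization of a concave quadratic whose Hessian has rank $m$. For feasibility the exact threshold is $n-k+2$. Under the exponential time hypothesis, we also show that the exponent of the running time at $m=n-k+1$ is of order exactly $k^2$ when $k$ is fixed, and of order at least $m$ when $m$ is fixed.
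\end{abstract}
\maketitle

\section{Introduction}

The Stiefel manifold and its convex hull are
\[
\V(k,n)=\{X\in\R^{n\times k}:X^\tp X=I\},\qquad \B(k,n)=\{X\in\R^{n\times k}:X^\tp X\preceq I\}.
\]
We study two problems that are easy over the second set and ask exactly when they become hard over the first:
\[
\begin{array}{ll}
\LP_m: & \text{maximize a linear function over $\V(k,n)$ subject to at most $m$ linear equations;}\\
\QP_m: & \text{maximize over $\V(k,n)$ a concave quadratic whose Hessian has rank at most $m$.}
\end{array}
\]

Song and Xia \cite{SX} proved that LP over $\V(k,n)$ is NP-hard. Lai, Lim, and Tang \cite[Theorems~2.1 and 3.1]{LLT} proved that LP, LP feasibility, and unconstrained QP are NP-hard, and that the two optimization problems have no FPTAS unless $\mathrm{P}=\mathrm{NP}$. Their LP spends $k(n-1)$ equations on making $X$ diagonal. Their QP can be made concave by subtracting a multiple of $\lVert X\rVert^2$, which raises the rank of the Hessian to at least $k(n-1)$. In both reductions $k$ is the number of vertices of a graph. Since then, Shu \cite{Shu} has shown that the unbalanced Procrustes problem is NP-hard, and Tang, Khoo, Lai, and Lim \cite{TKLL} have nearly located the onset of hardness for QP in terms of the \emph{norm} of the Hessian, again with $k$ growing.

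In the other direction, Song and Xia \cite{SX} showed that LP with $m\le n-k$ constraints is equivalent to a semidefinite program (SDP). See \cite{CDRS} for a topological explanation and \cite{RSW} for related results on rotation matrices. For $k\ge2$ this leaves the following picture:
\begin{center}\small
\begin{tabular}{l|c|c|c}
 & \textsc{feasibility} & $\LP_m$ & $\QP_m$\\ \hline
$m\le n-k$ & SDP & SDP & SDP\\
$m=n-k+1$ & \textbf{?} & \textbf{?} & \textbf{?}\\
$m=n-k+2$ & \textbf{?} & \textbf{?} & \textbf{?}\\
$m$ unrestricted & NP-hard & NP-hard & NP-hard
\end{tabular}
\end{center}
One might expect the difficulty to rise gradually with the excess $m-(n-k)$. We will show that an excess of one is enough.
\begin{enumerate}[\upshape (a)]
\item The NP-hardness and ``no FPTAS'' conclusions of \cite{LLT} hold for $\LP_m$ and $\QP_m$ whenever $m>n-k$ and $\min(k,m)\ge n^{\Omega(1)}$. Feasibility is NP-hard with $n-k+2$ equations (Theorem~\ref{thm:main}). None of these thresholds can be lowered (Proposition~\ref{prop:convex}).
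\item Assume the exponential time hypothesis (ETH) and let $N$ be the input length. For large fixed $k$ and $m=n-k+1$, approximation schemes need time $(N/\varepsilon)^{\Omega(k^2)}$. This matches the exponent of the exact algorithm of Grigoriev and Pasechnik \cite{GP} (Theorem~\ref{thm:k}).
\item Under ETH, for large fixed $m>n-k$, computing the maximum to within $\varepsilon$ needs time $(N+\log(1/\varepsilon))^{\Omega(m)}$. This includes the orthogonal group (Theorem~\ref{thm:m}).
\end{enumerate}
We also show that the value of $\QP_{n-k+1}$ has a polynomial-time approximation scheme, so ``no FPTAS'' cannot be strengthened to a constant gap there (Proposition~\ref{prop:ptas}). For unrestricted instances, constant-factor inapproximability is known, see \cite{BRS,LLT}, and we do not improve those factors.

It matters that our constraints are equations. With $2(n-k+1)$ inequalities, that is, $n-k+1$ two-sided ones, hardness follows quickly from a classical result. Maximize $x_{11}+\dots+x_{k-1,k-1}$ and confine $(x_{kk},\dots,x_{nk})$ to a parallelotope centered at the origin. The value $k-1$ is attained exactly when the parallelotope contains a unit vector, and norm maximization over parallelotopes is NP-hard \cite{BGKL}. That argument draws its difficulty from the vertices of a polytope. In $\LP_m$ and $\QP_m$ there is no polytope, and the difficulty has to come from the manifold.

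\subsection{Conventions and background}

We write $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$ for the Euclidean inner product and norm, on vectors and matrices alike. Distances refer to this norm. Every submatrix of a matrix in $\V(k,n)$ has spectral norm at most one. Instances have rational data, listed in full, of total bit length $N$.

Following \cite{LLT}, an \emph{approximation scheme} takes an instance with objective $f$ and a number $\varepsilon>0$, and returns a feasible $X$ with
\[
f_{\max}-f(X)\le\varepsilon(f_{\max}-f_{\min}).
\]
It is an FPTAS if it runs in time polynomial in $N/\varepsilon$. Our lower bounds also apply to algorithms that only estimate $f_{\max}$ to this accuracy.

A \emph{formula of size $q$} will mean an instance of positive one-in-three satisfiability: at most $q$ clauses $\chi_a+\chi_b+\chi_c=1$ in at most $q$ unknowns $\chi_i\in\{0,1\}$, where $q\ge2$. This problem is NP-complete, by a reduction from 3-SAT of linear size \cite{Sch78}. By the sparsification lemma \cite{IPZ}, ETH therefore implies that for some $c_0>0$ it cannot be decided in time $O(2^{c_0q})$.

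The class $\exists\R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the existential theory of the reals. Deciding whether finitely many integer polynomials of degree at most two have a common zero in the unit ball is $\exists\R$-complete \cite[Lemma~3.9]{Sch13}.

\section{LP and QP are convex below the threshold}

We begin with the positive results that our lower bounds will match. Part (i) below is the theorem of Song and Xia \cite{SX}. We prove it by an extreme point count in the manner of Barvinok \cite{Bar95} and Pataki \cite{Pat}, because part (ii) needs the same count.

\begin{proposition}[Hidden convexity]\label{prop:convex}
Let $\A:\R^{n\times k}\to\R^m$ be linear, $C\in\R^{n\times k}$, and $X_0\in\B(k,n)$.
\begin{enumerate}[\upshape (i)]
\item If $m\le n-k$, then some $X\in\V(k,n)$ has $\A(X)=\A(X_0)$ and $\langle C,X\rangle\ge\langle C,X_0\rangle$.
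\item If $m\le n-k+1$ and $k\ge2$, then some $X\in\V(k,n)$ has $\A(X)=\A(X_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $X$ be an extreme point of $\{X\in\B(k,n):\A(X)=\A(X_0)\}$ that maximizes $\langle C,\cdot\rangle$ on this set. Suppose $j$ of its $k$ singular values are less than one. After an orthogonal change of basis in $\R^k$, we have $X=[Y,X']$, where $Y\in\V(k-j,n)$, $Y^\tp X'=0$, and $X'$ has spectral norm less than one. The matrices $[0,E]$ with $Y^\tp E=0$ form a space of dimension $j(n-k+j)$, and $X\pm[0,E]\in\B(k,n)$ for all small such $E$. By extremality $\A$ is injective on this space, so $j(n-k+j)\le m$. This proves (i). It also proves (ii) unless $j=1$ and $m=n-k+1$.

In that remaining case consider, for each $Y\in\V(k-1,n)$, the linear system
\[
\A([Y,w])=\A(X_0),\qquad Y^\tp w=0
\]
in $w\in\R^n$. Its coefficient matrix $M(Y)$ is $n\times n$ and consists of $m$ constant rows followed by $Y^\tp$. The set $\Omega$ of those $Y$ for which there is a solution with $\lVert w\rVert\le1$ is closed and nonempty.

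Suppose no $Y$ admits a solution of norm one. Then $M(Y)$ is invertible for $Y\in\Omega$, since otherwise we could move along its kernel to the unit sphere. The unique solution has norm less than one, so $\Omega$ is open. As $\V(k-1,n)$ is connected, $\Omega=\V(k-1,n)$ and $\det M(Y)$ has constant sign. But negating a column of $Y$ negates this determinant, a contradiction.
\end{proof}

The objective of $\QP_m$ is, up to a constant, $\langle C,X\rangle-\lVert\A(X)\rVert^2$ with $\A$ as above. So for $m\le n-k$ we may replace $\V(k,n)$ by $\B(k,n)$ in both $\LP_m$ and $\QP_m$. For feasibility with $k\ge2$ we may do so up to $m=n-k+1$. The ellipsoid method \cite{GLS} solves the resulting SDPs, with tolerance $\varepsilon$ in the objective and constraints, in time polynomial in $N$ and $\log(1/\varepsilon)$.

\section{LP and QP are NP-hard at the threshold}\label{sec:main}

Our intermediate problem asks whether a linear subspace $\mathbb{L}\subseteq\R^{p\times r}$ contains an orthonormal frame. The key step encodes this question with a single column's worth of equations. We tilt $r$ columns of $X$ slightly away from the coordinate axes and copy the projection of the tilt onto $\mathbb{L}$ into one further column. That column must have unit length, so a certain amount of tilt is unavoidable, and any tilt outside $\mathbb{L}$ is wasted.

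Let $r\le p$ with $r$ a perfect square, let $P$ be the orthogonal projector onto $\mathbb{L}$, and let $\delta\coloneqq\dist(\V(r,p),\mathbb{L})$. Set
\[
\gamma\coloneqq\frac{16r-1}{16r+1},\qquad \sigma\coloneqq\frac{8\sqrt r}{16r+1},\qquad \theta\coloneqq\sigma\sqrt r .
\]
Then $\gamma^2+\sigma^2=1$ and $1/5\le\theta^2\le1/4$. Take any integers $\ell,k,n$ with
\begin{equation}\label{eq:shape}
r\le\ell<k\le n,\qquad n-\ell\ge p+pr.
\end{equation}
Partition the first $\ell+1$ columns of $X\in\R^{n\times k}$ as
\begin{equation}\label{eq:blocks}
\begin{bmatrix}T&x\\ Z&u_1\\ Y&u_2\end{bmatrix},\qquad T\in\R^{\ell\times\ell},\quad Z\in\R^{p\times\ell},\quad u\coloneqq(u_1,u_2)\in\R^{n-\ell}.
\end{equation}
Let $\Gamma\coloneqq\diag(\gamma I_r,I_{\ell-r})$, and let $T_1,Z_1,Y_1,\Gamma_1$ denote the first $r$ columns of $T,Z,Y,\Gamma$. Define a linear function, a constant, and a linear map by
\[
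F(X)\coloneqq2\langle\Gamma,T\rangle,\qquad F_*\coloneqq2\lVert\Gamma\rVert^2,\qquad R(X)\coloneqq\theta u-\bigl(0_p,\ \vect P(Z_1),\ 0\bigr)\in\R^{n-\ell}.
\]
When $k=\ell+1$, the system $R(X)=0$ has exactly $n-k+1$ equations. It always has a solution in $\V(k,n)$, namely any frame whose first $\ell+1$ columns are $e_n,e_2,\dots,e_\ell,e_1$.

\begin{proposition}[Compression into one column]\label{prop:compress}
If $\delta=0$, then some $X\in\V(k,n)$ has $R(X)=0$ and $F(X)=F_*$. In general, every $X\in\V(k,n)$ satisfies
\begin{equation}\label{eq:compress}
F(X)\le F_*-\frac{\delta^2}{175r^2}+4\lVert R(X)\rVert.
\end{equation}
\end{proposition}
\begin{proof}
If $W\in\V(r,p)\cap\mathbb{L}$, take $T=\Gamma$, $Z=[\sigma W,0]$, $u_2=(\vect W/\sqrt r,0)$, and let $x,u_1,Y$ be zero. These $\ell+1$ columns are orthonormal, and any completion to a $k$-frame proves the first claim.

Now let $X\in\V(k,n)$ be arbitrary, and write
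\[
\rho\coloneqq\lVert R(X)\rVert,\qquad d\coloneqq\dist(Z_1,\mathbb{L}),\qquad \Delta\coloneqq\ell-\lVert T\rVert^2=\lVert Z\rVert^2+\lVert Y\rVert^2.
\]
Since $\lVert\Gamma\rVert^2=\ell-\theta^2$,
\begin{equation}\label{eq:identity}
F_*-F(X)=\Delta-\theta^2+\lVert T-\Gamma\rVert^2.
\end{equation}
If $\Delta>1/2$, this exceeds $1/4$, and \eqref{eq:compress} follows from $\delta^2\le r$. So assume $\Delta\le1/2$.

We will twice use the fact that $a\ge b-c$ implies $a^2\ge b^2-2bc$ for $a,b,c\ge0$. The definition of $R$ gives $\lVert u_1\rVert\le\rho/\theta\le3\rho$ and $\lVert P(Z_1)\rVert\ge\theta\lVert u\rVert-\rho$. Hence
\begin{equation}\label{eq:Z}
\lVert Z_1\rVert^2=d^2+\lVert P(Z_1)\rVert^2\ge d^2+\theta^2(1-\lVert x\rVert^2)-\rho.
\end{equation}
Orthogonality of the columns gives $T^\tp x+Z^\tp u_1+Y^\tp u_2=0$, so $\lVert Y\rVert\ge\lVert T^\tp x\rVert-3\rho$. The matrix $I-TT^\tp$ is positive semidefinite with trace $\Delta$, so $TT^\tp\succeq\frac12I$. Therefore $\lVert Y\rVert^2\ge\frac12\lVert x\rVert^2-6\rho$, and
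\[
\theta^2\lVert x\rVert^2\le\tfrac12\lVert Y\rVert^2+3\rho.
\]
Combining this with \eqref{eq:identity}, \eqref{eq:Z}, and $\Delta\ge\lVert Z_1\rVert^2+\lVert Y\rVert^2$, we get
\begin{equation}\label{eq:sos}
F_*-F(X)+4\rho\ \ge\ d^2+\lVert T-\Gamma\rVert^2+\tfrac12\lVert Y\rVert^2\eqqcolon S.
\end{equation}

It remains to bound $S$ from below. The first $r$ columns of $X$ are orthonormal, so
\[
Z_1^\tp Z_1-\sigma^2I=\Gamma_1^\tp\Gamma_1-T_1^\tp T_1-Y_1^\tp Y_1,
\]
and this matrix has norm at most $2\lVert T-\Gamma\rVert+\lVert Y\rVert$. Let $W\in\V(r,p)$ be a polar factor of $Z_1$. Each singular value $s$ of $Z_1$ satisfies $\sigma|s-\sigma|\le|s^2-\sigma^2|$, so $\sigma\lVert Z_1-\sigma W\rVert\le2\lVert T-\Gamma\rVert+\lVert Y\rVert$. Also $\sigma\delta\le\dist(\sigma W,\mathbb{L})\le d+\lVert Z_1-\sigma W\rVert$. By Cauchy--Schwarz,
\[
\sigma^2\delta\le d+2\lVert T-\Gamma\rVert+\lVert Y\rVert\le\sqrt{7S}.
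\]
As $\sigma^2\ge1/(5r)$, we obtain $S\ge\delta^2/(175r^2)$, and \eqref{eq:sos} gives \eqref{eq:compress}.
\end{proof}

Next we store one quadratic equation in the inner product of each pair of columns of a frame.

\begin{lemma}[Quadratic equations as frames]\label{lem:frames}
Let $Q_1,\dots,Q_s$ be quadratic forms on $\R^t$ with integer coefficients. Let $K$ be one plus the sum of the squares of all their coefficients, and let
\[
\omega\coloneqq\min_{\lVert v\rVert=1}\max_h|Q_h(v)|.
\]
Suppose $r(r-1)\ge2s$. In time polynomial in $r$, $t$, and the bit length of the forms, one can construct $p\ge r$ and a subspace $\mathbb{L}\subseteq\R^{p\times r}$ such that $rKP$ is an integer matrix, $\delta\ge\omega/(4K)$, and $\delta=0$ if $\omega=0$.
\end{lemma}
\begin{proof}
We build a matrix $L(v)$ with $r$ columns, linear in $v$, one row at a time. Assign to each form its own pair of columns $i<j$. For each monomial $c\,v_av_b$ of that form with $c\ne0$, add a row with $v_a$ in column $i$, with $c\,v_b$ in column $j$, and with zeros elsewhere. The inner product of two distinct columns is now the form assigned to them, or zero if there is none. Column $i$ has squared norm $\sum_an_{ia}v_a^2$ with integers $0\le n_{ia}<K$.

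Use base four to write each $K-n_{ia}$ as a sum of $O(\log 2K)$ squares of positive integers. For each such square $c^2$, add a row whose only nonzero entry is $c\,v_a$ in column $i$. This leaves the inner products of distinct columns unchanged and gives every column squared norm $K\lVert v\rVert^2$. Let $p\ge r$ be the number of rows and $\mathbb{L}$ the image of $L$. Since $L^*L=rK\,I$, we have $P=LL^*/(rK)$.

A common zero $v$ of the forms, scaled so that $K\lVert v\rVert^2=1$, gives $L(v)\in\V(r,p)$. So $\omega=0$ implies $\delta=0$. Cauchy--Schwarz gives $\omega\le K$, so in proving $\delta\ge\omega/(4K)$ we may assume $\delta\le1/4$. Choose $L(v)$ at distance $\delta$ from a frame. Its columns have norm at least $3/4$, so $K\lVert v\rVert^2\ge9/16$. Their pairwise inner products are at most $2\delta+\delta^2\le9\delta/4$ in absolute value, so $\omega\lVert v\rVert^2\le9\delta/4$. Thus $\omega\le4K\delta$.
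\end{proof}

Finally we turn a formula into quadratic equations, trading the number of equations against the number of variables. Splitting the unknowns into groups and listing the assignments of each group is a standard device, used for instance by P\u{a}tra\c{s}cu and Williams \cite{PW}.

\begin{lemma}[Formulas as few quadratic equations]\label{lem:sat}
Given a formula of size $q$ and an integer $g\ge1$, let $\nu\coloneqq2^{\lceil q/g\rceil}$. In time $(qg\nu)^{O(1)}$ one can construct $4g$ quadratic forms in $g\nu+g+1$ variables, with integer coefficients of absolute value at most $2\nu^2$, such that $\omega=0$ if the formula is satisfiable and $\omega\ge1/(600g^2\nu^6)$ otherwise.
\end{lemma}
\begin{proof}
After adding unused unknowns, split the unknowns into $g$ groups of size $\lceil q/g\rceil$. Number the assignments of each group by $\xi=1,\dots,\nu$. Split the clauses into $g$ bundles of size at most $\lceil q/g\rceil$. Let $E_j$ be the sum, with weights $1,3,3^2,\dots$, of the residuals $\chi_a+\chi_b+\chi_c-1$ in bundle $j$. Residuals lie in $\{-1,0,1,2\}$, so $E_j=0$ if and only if all clauses in the bundle hold. If group $i$ receives assignment $\xi_i$, then
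\[
E_j=\sum_{i=1}^ga_{ji\xi_i}-a_j
\]
for integers $0\le a_{ji\xi},a_j\le2\nu^2$. In the variables $v_0$, $y_i$, $v_{i\xi}$, take the forms
\begin{align*}
A_i&=\sum_\xi v_{i\xi}^2-v_0^2, & B_i&=\sum_\xi\xi v_{i\xi}^2-v_0y_i,\\
C_i&=\sum_\xi\xi^2v_{i\xi}^2-y_i^2, & D_j&=\sum_{i,\xi}a_{ji\xi}v_{i\xi}^2-a_jv_0^2,
\end{align*}
for $i,j=1,\dots,g$. A satisfying assignment gives the common zero with $v_0=1$, $y_i=\xi_i$, $v_{i\xi_i}=1$, and all other coordinates zero.

Conversely, suppose $\omega<1/(600g^2\nu^6)$, and take a unit vector attaining $\omega$. The bounds on $A_i$ and $C_i$ give
\[
1\le(1+2g+g\nu^2)(v_0^2+\omega)\le2g\nu^2(v_0^2+\omega),
\]
so $v_0^2\ge1/(4g\nu^2)$. Rescale so that $v_0=1$. All forms are now at most $\eta\coloneqq4g\nu^2\omega\le1$ in absolute value. In particular $y_i^2\le2\nu^2+1$, so $|y_i|\le2\nu$, and
\[
\sum_\xi(\xi-y_i)^2v_{i\xi}^2=C_i-2y_iB_i+y_i^2A_i\le9\nu^2\eta.
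\]
Let $\xi_i$ be an index nearest to $y_i$. Every other index is at distance at least $1/2$ from $y_i$. Hence $\sum_{\xi\ne\xi_i}v_{i\xi}^2\le36\nu^2\eta$ and $|v_{i\xi_i}^2-1|\le37\nu^2\eta$. For the assignment $(\xi_1,\dots,\xi_g)$ we get
\[
|E_j|\le|D_j|+g\cdot2\nu^2\cdot73\nu^2\eta\le588g^2\nu^6\omega<1.
\]
The integers $E_j$ therefore all vanish, and the formula is satisfiable.
\end{proof}

We record the composition of the three steps, since it will be used twice. Given a formula, an integer $g\ge1$, and a perfect square $r$ with $r(r-1)\ge8g$, Lemmas~\ref{lem:sat} and \ref{lem:frames} produce $p$, $K$, and $\mathbb{L}$. Define $\zeta$ by $1/\zeta\coloneqq2800r^2K^2(600g^2\nu^6)^2$. Then
\begin{equation}\label{eq:sizes}
p,\ K,\ 1/\zeta\ \le\ (qr\nu)^{O(1)},
\end{equation}
and $\delta^2/(175r^2)\ge\zeta$ if the formula is unsatisfiable. For any $\ell,k,n$ satisfying \eqref{eq:shape}, consider
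\begin{equation}\label{eq:instances}
\max\{F(X):R(X)=0,\ X\in\V(k,n)\},\qquad \max_{X\in\V(k,n)}\Bigl(F(X)-\frac8\zeta\lVert R(X)\rVert^2\Bigr).
\end{equation}
These are instances of $\LP_{n-\ell}$ and $\QP_{n-\ell}$. Since $4\rho-8\rho^2/\zeta\le\zeta/2$ for all $\rho$, Proposition~\ref{prop:compress} shows that in both instances
\begin{equation}\label{eq:gap}
f_{\max}\ge F_*\ \text{ if the formula is satisfiable},\qquad f_{\max}\le F_*-\zeta/2\ \text{ otherwise}.
\end{equation}
Moreover $|F|\le2\ell$ and $\lVert R\rVert^2\le4r$ on $\V(k,n)$, so $f_{\max}-f_{\min}\le4\ell+32r/\zeta$. An approximation scheme therefore decides satisfiability when run with
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\zeta}{8(4\ell+32r/\zeta)}.
\end{equation}

\begin{theorem}[Stiefel LP and QP are NP-hard whenever $m>n-k$]\label{thm:main}
There is a positive integer $c$ with the following property. Given a formula of size $q$ and any integers $k\le n$ and $m$ with
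\[
m>n-k,\qquad \min(k,m)\ge q^c,
\]
one can construct in time polynomial in $n$ a rational number $F_*$ and feasible instances of $\LP_m$ and $\QP_m$ over $\V(k,n)$, whose coefficients have numerators and denominators bounded by $q^c$. Both maxima are at least $F_*$ if the formula is satisfiable, and at most $F_*-q^{-c}$ otherwise. Furthermore:
\begin{enumerate}[\upshape (i)]
\item $\LP_{n-k+1}$ and $\QP_{n-k+1}$ are strongly NP-hard, and neither has an $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$.
\item Deciding whether $n-k+2$ linear equations have a solution in $\V(k,n)$ is strongly NP-hard.
\item The problem in \textup{(ii)} is $\exists\R$-complete. So is deciding whether the maximum of $\LP_{n-k+1}$ is at least a given rational number.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $g=q$, so that $\nu=2$, and let $r$ be the least perfect square with $r(r-1)\ge8q$. By \eqref{eq:sizes}, we may choose $c$ so that $q^c$ bounds $r+p+pr$, $2/\zeta$, and the numerators and denominators of all coefficients in \eqref{eq:instances}. Put
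\[
\ell\coloneqq\min(k-1,\ n-p-pr).
\]
Then \eqref{eq:shape} holds, and $n-\ell=\max(n-k+1,\ p+pr)\le m$. The first assertion now follows from \eqref{eq:gap}.

For (i), take $k=m=q^c$ and $n=2k-1$, and note that $1/\varepsilon$ in \eqref{eq:eps} is polynomial in $q$. For (ii), append the equation $F(X)=F_*$ to $R(X)=0$. By Proposition~\ref{prop:compress}, the enlarged system is solvable in $\V(k,n)$ if and only if $\delta=0$.

Both problems in (iii) plainly belong to $\exists\R$. Given integer polynomials of degree at most two in a vector $v$, homogenize them to quadratic forms with a variable $v_0$, and add the form $v_0^2-\lVert v\rVert^2-y^2$. The resulting forms have $\omega=0$ if and only if the polynomials have a common zero in the unit ball. Apply Lemma~\ref{lem:frames} with the least admissible perfect square $r$, and then Proposition~\ref{prop:compress} with $\ell=r$, $k=r+1$, and $n=r+p+pr$. The maximum of $F$ subject to $R=0$ equals $F_*$ if $\omega=0$, and is smaller otherwise.
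\end{proof}

For example, LP over $\V(k,2k)$ is an SDP with $k$ equations and is strongly NP-hard with $k+1$.

\section{The exponent is quadratic in the number of columns}

Excluding an FPTAS leaves room for a scheme that is exponential in $k$ but is, say, cubic in $N/\varepsilon$. Such a scheme would be useful when $k\ll n$. We rule it out by choosing $g$ of order $k^2$ in Section~\ref{sec:main}.

The matching upper bound comes from a theorem of Grigoriev and Pasechnik \cite[Theorem~1.2]{GP}, which extends work of Barvinok \cite{Bar93}. It implies that the existence of a common real zero of $s$ integer polynomials of degree at most two, in $t$ variables and with coefficients of bit length $b$, can be decided in time $(2t)^{O(s)}b^{O(1)}$.

\begin{theorem}[Optimal exponent for fixed $k$]\label{thm:k}\leavevmode
\begin{enumerate}[\upshape (i)]
\item Assume ETH. There is a $c>0$ such that, for every sufficiently large fixed $k$, neither $\LP_{n-k+1}$ nor $\QP_{n-k+1}$ over $\V(k,n)$ has an approximation scheme running in time $O((N/\varepsilon)^{ck^2})$.
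\item The maximum of any quadratic over $\V(k,n)$, subject to any number of linear equations, can be computed to additive error $\varepsilon$ in time $(N+\log(1/\varepsilon))^{O(k^2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In \eqref{eq:instances} take
\[
r=\lfloor\sqrt{k-1}\rfloor^2,\qquad g=\lfloor r(r-1)/8\rfloor,\qquad \ell=k-1,\qquad n=\ell+p+pr.
\]
Then $n-\ell=n-k+1$, and $g\ge k^2/10$ for large $k$. By \eqref{eq:sizes} and \eqref{eq:eps}, both $N/\varepsilon$ and the time of the construction are at most $(kq\,2^{q/k^2})^{c_1}$, with $c_1$ an absolute constant. When $ck^2\ge1$, a scheme with exponent $ck^2$ would thus decide satisfiability in time $2^{cc_1q}$ times a polynomial in $q$. For $c<c_0/c_1$ this contradicts ETH.

(ii) Parametrize the solutions of the linear equations. There is a feasible $X$ with $f(X)\ge a$ if and only if the $k(k+1)/2+1$ quadratic equations $X^\tp X=I$ and $f(X)=a+y^2$ have a real solution. Apply the result of Grigoriev and Pasechnik and bisect on $a$.
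\end{proof}

Could the gap in Theorem~\ref{thm:main} be raised to a constant fraction of $f_{\max}-f_{\min}$? For QP at the threshold it cannot, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}[Approximation at the threshold]\label{prop:ptas}
Let $k\ge3$, let $f$ be an objective of $\QP_{n-k+1}$, and let $\bar f$ be its maximum over $\B(k,n)$. Then
\[
0\le\bar f-f_{\max}\le\frac{2}{k-2}(f_{\max}-f_{\min}).
\]
Hence for each fixed $\varepsilon>0$, the maximum of $\QP_{n-k+1}$ can be computed to within $\varepsilon(f_{\max}-f_{\min})+\varepsilon'$ in time polynomial in $N$ and $\log(1/\varepsilon')$, uniformly in $k$.
\end{proposition}
\begin{proof}
Let $X_0$ maximize $f$ over $\B(k,n)$, and let $G=\nabla f(X_0)$. For a linear map $\A$ into $\R^{n-k+1}$,
\[
f(X)=\bar f+\langle G,X-X_0\rangle-\lVert\A(X-X_0)\rVert^2.
\]
Take a singular value decomposition $G=\sum_{i=1}^ks_ia_iv_i^\tp$ with $s_1\ge\dots\ge s_k\ge0$, and put $s=\sum_is_i$. Since $X_0$ maximizes $\langle G,\cdot\rangle$ over $\B(k,n)$, we have $\langle G,X_0\rangle=s$. Thus $X_0v_i=a_i$ and $X_0^\tp a_i=v_i$ whenever $s_i>0$. Evaluating $f$ at $-\sum_ia_iv_i^\tp$ gives $f_{\min}\le\bar f-2s$.

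Let $j=\min(\operatorname{rank}G,\,k-2)$. In orthonormal bases that begin with the $a_i$ and the $v_i$, we have $X_0=\diag(I_j,X')$ with $X'\in\B(k-j,n-j)$. By Proposition~\ref{prop:convex}(ii), we may replace $X'$ by a frame without changing the value of $\A$. This gives a point of $\V(k,n)$ and lowers $f$ by at most $2\sum_{i>j}s_i=2(s_{k-1}+s_k)\le4s/k$. Therefore $\bar f-f_{\max}\le\frac2k(\bar f-f_{\min})$, which rearranges to the stated bound.

For the algorithm, compute $\bar f$ if $k\ge2+2/\varepsilon$, and use Theorem~\ref{thm:k}(ii) otherwise.
\end{proof}

\section{The exponent is at least linear in the number of equations}

We turn to the other extreme, where $m$ and $n-k$ are fixed and $k$ is large. The reduction now passes through the problem of choosing one number from each of $m-1$ lists so that the sum is zero, as in \cite{PW}. Each list is stored as the set of roots of a polynomial.

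We realize these polynomials with $2\times2$ rotation blocks. Maximizing a linear function over such a block yields the Euclidean norm of a vector in the plane, so we first show that sums of such norms can imitate a polynomial. The integral in the proof is the one-variable computation familiar from Newton's shell theorem.

\begin{lemma}[Polynomials from sums of norms]\label{lem:norms}
Let $m,\nu\ge2$ and let $\beta\in(0,1]$ be rational. Let each of $\pi_1,\dots,\pi_m$ be either zero or a product $\prod_{l=1}^\nu(x-s_l)^2$ with given rational $s_l\in[-1,1]$. In time polynomial in $m$, $\nu$, and the bit length of the data, one can compute rationals $\lambda,\mu>0$ with $4(m+1)^{2\nu}\mu\le\lambda$, and $c_{ij}\in\mathbb{Q}^2$, $w_{ij}\in\mathbb{Q}$ for $1\le i\le m$, $0\le j\le2\nu$, with the following property. Put $h_i(x)\coloneqq\sum_j\lVert c_{ij}+xw_{ij}e_1\rVert$. Then for all $|x|\le m$,
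\begin{equation}\label{eq:norms}
\lVert c_{ij}+xw_{ij}e_1\rVert\ge2\lambda,\qquad \Bigl|h_i(x)-\frac32-\frac\lambda2x^2+\mu\pi_i(x)\Bigr|\le\frac{\mu\beta}{4m}.
\end{equation}
\end{lemma}
\begin{proof}
Let $D=2\nu$. For $\tau=\cos\phi\in[-1,1]$, the function
\[
G(\tau,y)\coloneqq\sqrt{1+2\tau y+y^2}=\sqrt{(1+e^{\mathrm{i}\phi}y)(1+e^{-\mathrm{i}\phi}y)}=\sum_{l\ge0}G_l(\tau)y^l
\]
is holomorphic and bounded by $2$ on $|y|<1$. So $|G_l(\tau)|\le2$. By the binomial series, $G_l$ is a polynomial of degree exactly $l$ with leading coefficient $2^l\binom{1/2}{l}$. For $0<y<1$,
\[
\frac34\int_{-1}^1G(\tau,y)\,d\tau=\frac{(1+y)^3-(1-y)^3}{4y}=\frac32+\frac{y^2}2.
\]

Let $\tau_0,\dots,\tau_D$ be the roots of the Legendre polynomial $P_{D+1}$. Let $\alpha_j^0$ be $3/4$ times the Gauss--Legendre weight $2/((1-\tau_j^2)P_{D+1}'(\tau_j)^2)$. Then $\sum_j\alpha_j^0=3/2$, and $\alpha_j^0\ge(D+1)^{-4}$ by Markov's inequality. The quadrature is exact in degrees up to $D$, so $\sum_j\alpha_j^0G(\tau_j,y)$ agrees with $3/2+y^2/2$ through order $y^D$.

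The determinant of $(G_l(\tau_j))_{l,j=0}^D$ is the product of the leading coefficients of the $G_l$ and the Vandermonde determinant of the nodes. The square of the latter is the discriminant of the monic Legendre polynomial, a nonzero rational of bit length $D^{O(1)}$. By Cramer's rule, the inverse matrix has entries at most $2^{D^{O(1)}}$ in absolute value. Thus there is a $\kappa=2^{-D^{O(1)}}\le1$, depending only on $D$, with the following property. For every polynomial $H$ of degree at most $D$ with coefficients bounded by $2^D$, the unique weights $\alpha_j$ for which $\sum_j\alpha_jG(\tau_j,y)$ agrees with $3/2+y^2/2-\kappa H(y)$ through order $y^D$ satisfy $\alpha_j^0/2\le\alpha_j\le2\alpha_j^0$. Summing the tail of the series gives
\begin{equation}\label{eq:tail}
\Bigl|\sum_j\alpha_jG(\tau_j,y)-\frac32-\frac{y^2}2+\kappa H(y)\Bigr|\le12|y|^{D+1},\qquad|y|\le\tfrac12.
\end{equation}

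Now set
\[
\eta\coloneqq\frac{\kappa\beta}{96(m+1)^{D+2}(D+1)^2},\qquad\lambda\coloneqq\eta^2,\qquad\mu\coloneqq\kappa\eta^D.
\]
Since $D\ge4$, we have $4(m+1)^D\mu\le\lambda$. Let $\alpha_{ij}$ be the weights for $H(y)=\eta^D\pi_i(y/\eta)$, whose coefficients are bounded by $2^D$. Put
\[
c_{ij}=\alpha_{ij}\Bigl(\tau_j,\sqrt{1-\tau_j^2}\Bigr),\qquad w_{ij}=\eta\alpha_{ij}.
\]
For $|x|\le m$ we have $|\eta x|\le1/2$ and
\[
\lVert c_{ij}+xw_{ij}e_1\rVert=\alpha_{ij}G(\tau_j,\eta x)\ge\tfrac14(D+1)^{-4}\ge3\lambda.
\]
By \eqref{eq:tail} with $y=\eta x$, the error in the second part of \eqref{eq:norms} is at most $12(m\eta)^{D+1}\le\mu\beta/(8m)$.

Finally, round $w_{ij}$ and the entries of $c_{ij}$ to rationals, each with error at most $\mu\beta/(8m(m+2)(D+1))$. This changes each norm by at most $\lambda$ and each $h_i$ by at most $\mu\beta/(8m)$, so \eqref{eq:norms} holds. The required precision has polynomially many bits. It is reached in polynomial time by approximating the roots of $P_{D+1}$ and solving the linear system above, whose inverse we have bounded.
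\end{proof}

\begin{theorem}[Lower bound on the exponent for fixed $m$]\label{thm:m}
Assume ETH. There is a $c>0$ such that the following holds for every sufficiently large fixed $m$ and every $d$ with $0\le d<m$. No algorithm computes the maximum of $\LP_m$, or of $\QP_m$, over the manifolds $\V(n-d,n)$ to additive error $\varepsilon$ in time $O((N+\log(1/\varepsilon))^{cm})$.
\end{theorem}
\begin{proof}
Take a formula of size $q$. As in Lemma~\ref{lem:sat}, split the unknowns into $m-1$ groups with $\nu=2^{\lceil q/(m-1)\rceil}$ assignments each, but now put all clauses in one bundle. Absorb the constant term of its weighted residual into the first group, and divide by $J\coloneqq m3^{q+1}$. We obtain $m-1$ lists, each of $\nu$ numbers in $J^{-1}\mathbb{Z}\cap[-1/m,1/m]$. The formula is satisfiable if and only if some choice of one number from each list sums to zero.

For $i<m$, let $\pi_i(x)=\prod_s(x-s)^2$, the product running over list $i$ with repetitions. Let $\pi_m=0$, $a=(1,\dots,1,0)\in\R^m$, and
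\[
\Pi(v)\coloneqq\langle a,v\rangle^2+\sum_{i=1}^m\pi_i(v_i),\qquad\beta\coloneqq(2mJ)^{-2\nu}.
\]
If the formula is satisfiable, then $\Pi$ vanishes at a unit vector, since $v_m$ is free. Otherwise $\Pi\ge\beta$ on $\R^m$. Indeed, either some $v_i$ with $i<m$ is at distance at least $1/(2mJ)$ from its list, or $|\langle a,v\rangle|\ge1/(2J)$.

\emph{The instance.} Apply Lemma~\ref{lem:norms}. Let $\ell=2m(2\nu+1)$, $n=\ell+m$, and $k=n-d\ge\ell+1$. As in \eqref{eq:blocks}, let $T$ be the leading $\ell\times\ell$ block of $X$, and let $u\in\R^m$ consist of the last $m$ entries of column $\ell+1$. Index the $2\times2$ diagonal blocks of $T$ by the pairs $(i,j)$ of the lemma. If block $(i,j)$ is $\bigl[\begin{smallmatrix}b_{11}&b_{12}\\ b_{21}&b_{22}\end{smallmatrix}\bigr]$, let $z_{ij}\coloneqq\frac12(b_{11}+b_{22},\,b_{21}-b_{12})$. Define
\[
F(X)\coloneqq\sum_{i,j}\langle c_{ij},z_{ij}\rangle,\qquad t_i\coloneqq\sum_jw_{ij}\langle e_1,z_{ij}\rangle,\qquad v\coloneqq(I+aa^\tp)u,\qquad R(X)\coloneqq t-\lambda v\in\R^m,
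\]
and $F_*\coloneqq(3m-\lambda)/2$. The $m$ equations $R(X)=0$ involve only the first $\ell+1$ columns. They are solvable, by Proposition~\ref{prop:convex}(ii) applied to $\V(\ell+1,n)$ with $X_0=0$.

\emph{Upper bound.} Let $X\in\V(k,n)$. The squared norm of block $(i,j)$ lies between $2\lVert z_{ij}\rVert^2$ and $2$, so $\lVert z_{ij}\rVert\le1$. The first $\ell$ rows of $X$ have norm at most one, so $\lVert T\rVert^2+1-\lVert u\rVert^2\le\ell$. Hence
\[
\sum_{i,j}(1-\lVert z_{ij}\rVert)\ge\frac12\sum_{i,j}(1-\lVert z_{ij}\rVert^2)\ge\frac14(\ell-\lVert T\rVert^2)\ge\frac14(1-\lVert u\rVert^2).
\]
Since $\lVert v\rVert\le m$, the first inequality in \eqref{eq:norms} gives
\[
F(X)+\langle v,t\rangle=\sum_{i,j}\langle c_{ij}+v_iw_{ij}e_1,z_{ij}\rangle\le\sum_ih_i(v_i)-\frac\lambda2(1-\lVert u\rVert^2).
\]
Substituting $t=\lambda v+R(X)$ and using the second inequality in \eqref{eq:norms},
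\[
F(X)\le F_*-\frac\lambda2(\lVert v\rVert^2-\lVert u\rVert^2)-\mu\sum_i\pi_i(v_i)+\frac{\mu\beta}4+m\lVert R(X)\rVert.
\]
Now $u=v-\langle a,v\rangle a/m$, so $\lVert v\rVert^2-\lVert u\rVert^2\ge\langle a,v\rangle^2/m$. As $\lambda/(2m)\ge\mu$,
\begin{equation}\label{eq:upper}
F(X)\le F_*-\mu\Pi(v)+\frac{\mu\beta}4+m\lVert R(X)\rVert.
\end{equation}

\emph{Lower bound.} Suppose $v$ is a unit vector with $\Pi(v)=0$. Then $\langle a,v\rangle=0$, and $\pi_i(x)\le(m+1)^{2\nu}(x-v_i)^2$ on $[-m,m]$. Let $\varphi_i(x)\coloneqq h_i(x)-\lambda v_ix$. By \eqref{eq:norms}, on this interval
\[
\varphi_i(x)\ge\frac32-\frac\lambda2v_i^2+\frac\lambda4(x-v_i)^2-\frac{\mu\beta}{4m},\qquad\varphi_i(v_i)\le\frac32-\frac\lambda2v_i^2+\frac{\mu\beta}{4m}.
\]
Since $|\pm m-v_i|\ge1$ and $\lambda/4>\mu\beta/(2m)$, the minimum of $\varphi_i$ on $[-m,m]$ is attained at an interior point $x_i$. None of the norms in $h_i$ vanishes there, so $h_i'(x_i)=\lambda v_i$.

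Let $T$ be block diagonal with rotation blocks, chosen so that $z_{ij}$ is the unit vector in the direction of $c_{ij}+x_iw_{ij}e_1$. Put zeros below $T$, let column $\ell+1$ be $(0,v)$, and complete to $X\in\V(k,n)$. Then $(I+aa^\tp)u=v$ and $t_i=h_i'(x_i)=\lambda v_i$, so $R(X)=0$. Moreover
\begin{equation}\label{eq:lower}
F(X)=\sum_i\bigl(h_i(x_i)-x_it_i\bigr)=\sum_i\varphi_i(x_i)\ge F_*-\frac{\mu\beta}4.
\end{equation}

\emph{Running time.} Consider the instance of $\LP_m$ that maximizes $F$ subject to $R=0$, and the instance of $\QP_m$ with objective $F-m^2\lVert R\rVert^2/(\mu\beta)$. If the formula is satisfiable, both maxima are at least $F_*-\mu\beta/4$ by \eqref{eq:lower}. Otherwise both are at most $F_*-\mu\beta/2$, by \eqref{eq:upper} and the inequality $m\rho-m^2\rho^2/(\mu\beta)\le\mu\beta/4$. So additive error $\varepsilon=\mu\beta/10$ suffices to decide satisfiability.

The time of the construction and the quantity $N+\log(1/\varepsilon)$ are both at most $(mq\,2^{q/m})^{c_2}$, with $c_2$ an absolute constant. When $cm\ge1$, an algorithm with exponent $cm$ would decide satisfiability in time $2^{cc_2q}$ times a polynomial in $q$. For $c<c_0/c_2$ this contradicts ETH.
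\end{proof}

The condition $d<m$ cannot be relaxed. For $d\ge m$, Proposition~\ref{prop:convex} gives an algorithm whose exponent is an absolute constant.

\section{Conclusion}

For $k\ge2$, the table in the introduction now reads:
\begin{center}\small
\begin{tabular}{l|c|c|c}
 & \textsc{feasibility} & $\LP_m$ & $\QP_m$\\ \hline
$m\le n-k$ & SDP & SDP & SDP\\
$m=n-k+1$ & SDP & NP-hard, no FPTAS & NP-hard, no FPTAS\\
$m\ge n-k+2$ & NP-hard & NP-hard, no FPTAS & NP-hard, no FPTAS
\end{tabular}
\end{center}
Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method extends the range of Song and Xia by even one equation. Under ETH, bounding $k$ or $m$ does not give an exponent independent of the bound either.

Two questions remain. We do not know whether Proposition~\ref{prop:ptas} has an analogue for $\LP_{n-k+1}$. Also, Theorem~\ref{thm:m}, unlike Theorem~\ref{thm:k}, relies on exponentially small $\varepsilon$, and we do not know whether a comparable bound holds at inverse polynomial accuracy.

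\end{document}
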